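# A sign-change proof of the theorem on the relative Karhunen-Loève operator

Claude

*Autonomous unpublished manuscript*

**Abstract** A relative Karhunen-Loève (K-L) operator is an operator of prescribed rank which minimizes the mean square approximation error of a signal plus the mean square of the transmitted noise. In a finite-dimensional Hilbert space, Yamashita and Ogawa determined when such an operator exists and described all of them. The hard part of their theorem is to find every best low-rank approximation of an operator whose singular values may be repeated.

We give a short, self-contained proof of the whole theorem. We take a singular value decomposition of the *sum* of the operator and a best approximation of it. Changing the signs of one row and one column then shows that both are diagonal. The proof uses no singular value inequality, trace inequality or differentiation. Repeated singular values and singular correlation operators need no separate cases.

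## 1 Introduction

The relative Karhunen-Loève (K-L) operator compresses a stochastic signal while suppressing a noise or a competing pattern. Yamashita and Ogawa [1], [2] introduced it for data compression and pattern recognition, where the ordinary K-L subspace takes only the signal into account.

Throughout, $\mathcal H$ is a real or complex Hilbert space of finite dimension $N$, and $M$ is an integer with $0\le M\le N$. The signal $f$ and the noise $n$ are random elements of $\mathcal H$ with finite second moments. The problem is to minimize

$$J[B]=E_f\|f-Bf\|^2+E_n\|Bn\|^2 \tag{1}$$

over the linear operators $B$ of rank exactly $M$. These do not in general form a closed set, and the minimum may fail to exist. The main theorem of [1] gives the exact condition for existence and the form of every minimizer.

The proof in [1] has three parts. It completes the square in eq.(1). It shows that the best approximations of rank at most $M$ to an operator are precisely its truncated singular value decompositions. Finally, it settles existence by a rank count and a separate descent argument. The second part is the theorem of Schmidt [3] and Eckart and Young [4], including its case of equality.

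Later work treats more general problems under the condition that the rank is *at most* $M$ [5]-[8]. The existence condition of [1] does not arise there. Friedland and Torokhti [6], Carere and Lie [7], and Rudkiewicz and Verbockhaven [8] quote the Eckart-Young theorem, so a proof of it must be added to make their derivations self-contained. The usual proofs are of two kinds.

- **By an inequality.** One bounds the error from below by a weighted sum of norms of projections [1], by Weyl's inequalities (see [9]), or by von Neumann's trace inequality [10, Proposition 3.5]. To obtain all minimizers one must also analyze equality. When the $M$-th and $(M+1)$-th singular values coincide, this requires choosing the singular vectors anew to fit the minimizer, as in eq.(41) of [1].
- **By stationarity.** One differentiates the error at a minimizer, and derives common singular vectors from the resulting matrix equations. This is the method of [4], and of the proof in [11] credited there to Srebro.

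Our plan is closest to the second kind, since we also start from a minimizer and reduce to diagonal matrices. The simplification is that the common singular vectors are written down at once. If $X$ is a best approximation of $A$, any singular value decomposition of $A+X$ supplies them. In those bases the off-diagonal entries of $X$ are the negatives of those of $A$, so a change of signs would improve $X$ unless they vanish. This observation replaces both the inequality with its equality analysis and the differentiation with its simultaneous diagonalization.

The choice of $A+X$ was suggested by a standard fact: a point $X$ of a set which is nearest to $A$ is the only point of the set nearest to $(A+X)/2$ [12, Chapter 6]. Sign changes are also a familiar means of removing off-diagonal entries [13]. We do not know of an earlier proof which combines the two in this way. The completion of the square and the idea of the rank count are taken from [1]. We replace the descent argument of [1] by the standard passage from a set to its closure (see, for example, [14, Proposition 1.1]). No result of these papers is assumed below.

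Section 2 fixes the notation. Section 3 states the theorem and its corollaries, and Section 4 contains the proofs.

## 2 Mathematical preliminaries

We write $A^*$, $\mathcal R(A)$, $\mathcal N(A)$ and $A^\dagger$ for the adjoint, the range, the null space and the Moore-Penrose inverse of an operator $A$ in $\mathcal H$. We put $\operatorname{rank}A=\dim\mathcal R(A)$. The Schatten product $v\otimes\bar u$ is the operator $h\mapsto\langle h,u\rangle v$.

The matrix of $A$ with respect to two orthonormal bases $\{u_i\}$ and $\{v_i\}$ has the entries $a_{ij}=\langle Au_j,v_i\rangle$. For any such bases it has the same rank as $A$, and the Schmidt norm of $A$ satisfies

$$\|A\|_2^2=\operatorname{tr}[AA^*]=\sum_{i,j}|a_{ij}|^2. \tag{2}$$

Every operator has a singular value decomposition (SVD)

$$A=\sum_{i=1}^N\lambda_i\,(v_i\otimes\overline{u_i}),\qquad \lambda_1\ge\dots\ge\lambda_N\ge0, \tag{3}$$

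with orthonormal bases $\{u_i\}$ and $\{v_i\}$. The bases need not be unique. The $\lambda_i$ are unique, because their squares are the eigenvalues of $A^*A$. We call

$$X=\sum_{i=1}^M\lambda_i\,(v_i\otimes\overline{u_i}), \tag{4}$$

formed from any SVD of $A$, a *truncation* of $A$. If $P$ is the orthogonal projection onto the span of $v_1,\dots,v_M$, then

$$X=PA,\qquad \operatorname{rank}X=\min(\operatorname{rank}A,M),\qquad \|A-X\|_2^2=\sum_{i>M}\lambda_i^2. \tag{5}$$

The correlation operators of the signal and the noise are the nonnegative definite operators

$$R=E_f(f\otimes\bar f),\qquad Q=E_n(n\otimes\bar n). \tag{6}$$

## 3 Relative K-L operator

**Definition 1** ([1])**.** A *relative K-L operator of degree $M$* is a minimizer of $J$ among the operators of rank $M$.

We put

$$U=R+Q,\qquad S=U^{1/2},\qquad C=RS^\dagger,\qquad K=\operatorname{rank}R,\qquad L=\operatorname{rank}U, \tag{7}$$

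where $U^{1/2}$ is the nonnegative definite square root. Diagonalizing $U$ shows that $S^\dagger$ is self-adjoint and vanishes on $\mathcal N(U)$, and that

$$S^\dagger S=UU^\dagger \tag{8}$$

is the orthogonal projection onto $\mathcal R(S)=\mathcal R(U)=\mathcal N(U)^\perp$. Since $\|R^{1/2}x\|^2\le\langle Ux,x\rangle$, the operator $R$ also vanishes on $\mathcal N(U)$. Hence

$$CS=R,\qquad CS^\dagger S=C. \tag{9}$$

From $C=RS^\dagger$ and $R=CS$ we get $\operatorname{rank}C=K$.

**Theorem 1** (Yamashita and Ogawa [1])**.** *The inequality $N-L\ge M-K$ is necessary and sufficient for a relative K-L operator of degree $M$ to exist. The relative K-L operators of degree $M$ are exactly the operators*

$$B=B_0+W(I-UU^\dagger), \tag{10}$$

$$B_0=\sum_{i=1}^M\lambda_i\,\bigl(v_i\otimes\overline{S^\dagger u_i}\bigr), \tag{11}$$

*where $\sum_{i=1}^N\lambda_i(v_i\otimes\overline{u_i})$ is any SVD of $C$, and $W$ is any operator for which $\operatorname{rank}B=M$.*

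The two corollaries in [1] come out of the same proof.

**Corollary 1.** *For $M\le K$, relative K-L operators of degree $M$ exist, and they are exactly the operators in eq.(10) with $\mathcal R(W)\subset\mathcal R(B_0)$.*

**Corollary 2.** *$J$ attains its minimum over the operators of rank at most $M$. The minimizers are exactly the operators in eq.(10) with $\operatorname{rank}B\le M$.*

For an example of nonexistence, take $N=M=2$, $R=\operatorname{diag}(1,0)$ and $Q=\operatorname{diag}(0,1)$. Then $N-L=0<1=M-K$. Here $J[B]=\|B-R\|_2^2$, which invertible operators make arbitrarily small but never zero.

## 4 Proof of Theorem 1

We first prove the Schmidt-Eckart-Young theorem with its case of equality.

**Lemma 1.** *For any operator $A$ in $\mathcal H$, the minimizers of $\|A-X\|_2$ subject to $\operatorname{rank}X\le M$ are exactly the truncations of $A$.*

**Proof.** Let $X$ be a minimizer. Take the bases $\{u_i\}$, $\{v_i\}$ of an SVD of $A+X$, and let $(a_{ij})$ and $(x_{ij})$ be the matrices of $A$ and $X$ in these bases. Then

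$$x_{ij}=-a_{ij}\quad(i\ne j),\qquad a_{ii}+x_{ii}\ge0. \tag{12}$$

Fix $k$. Multiply the $k$-th row of $(x_{ij})$ by $-1$, and then the $k$-th column by $-1$. The rank is preserved. The off-diagonal entries of this row and this column become those of $A$, and every other entry, including $x_{kk}$, keeps its value. Thus $\|A-X\|_2^2$ decreases by

$$4\sum_{j\ne k}\bigl(|a_{kj}|^2+|a_{jk}|^2\bigr). \tag{13}$$

By minimality this is zero for every $k$. Hence both matrices are diagonal.

At most $M$ of the $x_{ii}$ are nonzero. Renumber the pairs $(u_i,v_i)$ so that $x_{ii}=0$ for $i>M$. Then

$$\|A-X\|_2^2=\sum_{i\le M}|a_{ii}-x_{ii}|^2+\sum_{i>M}|a_{ii}|^2. \tag{14}$$

Minimality gives $x_{ii}=a_{ii}$ for $i\le M$. So $a_{ii}+x_{ii}$ is always $2a_{ii}$ or $a_{ii}$, and eq.(12) gives $a_{ii}\ge0$ for all $i$. Moreover $a_{ii}\ge a_{jj}$ for $i\le M<j$, since otherwise keeping $a_{jj}$ instead of $a_{ii}$ would lower the error. After sorting within each of the two groups of indices, $\sum_i a_{ii}(v_i\otimes\overline{u_i})$ is an SVD of $A$, and $X$ is its truncation.

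Conversely, a minimizer exists, because the operators of rank at most $M$ form a nonempty closed set in a finite-dimensional space (it is defined by the vanishing of minors). We have just shown that this minimizer is a truncation. By eq.(5) all truncations have the same error, so all of them are minimizers. ∎

**Proof of Theorem 1.** Since $S^2=U$ and $SC^*=R$ by eq.(9), expanding eq.(1) gives

$$J[B]=\operatorname{tr}[R]-2\operatorname{Re}\operatorname{tr}[BR]+\operatorname{tr}[BUB^*]=\|C-BS\|_2^2+c, \tag{15}$$

where $c=\operatorname{tr}[R]-\|C\|_2^2$. If $\operatorname{rank}B\le M$, then $\operatorname{rank}BS\le M$, and Lemma 1 gives

$$J[B]\ge c+\sum_{i>M}\lambda_i^2, \tag{16}$$

with equality if and only if $BS$ is a truncation of $C$.

Let $X=PC$ be a truncation of $C$. The corresponding operator in eq.(11) is $B_0=XS^\dagger$, and $B_0S=X$ by eq.(9). Therefore $BS=X$ if and only if $B-B_0$ vanishes on $\mathcal R(S)=\mathcal R(U)$, that is, if and only if eq.(10) holds for some $W$.

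In particular, $B_0$ attains the bound in eq.(16), and its rank is at most $M$. Adding $\varepsilon>0$ to its first $M$ singular values gives operators of rank exactly $M$ which tend to $B_0$ as $\varepsilon\to0$. Since $J$ is continuous, the bound is also the infimum of $J$ over the operators of rank $M$. Hence the relative K-L operators of degree $M$ are exactly the operators in eq.(10) which have rank $M$.

It remains to decide when there is one. The operator $B$ in eq.(10) satisfies $BS=X$ and agrees with $W$ on $\mathcal N(U)$. Since $\mathcal H=\mathcal R(S)\oplus\mathcal N(U)$,

$$\mathcal R(B)=\mathcal R(X)+W\mathcal N(U). \tag{17}$$

The first summand has dimension $\min(K,M)$. As $W$ varies, the second runs through all subspaces of dimension at most $N-L$. Since $M\le N$, the sum can have dimension $M$ if and only if $M-\min(K,M)\le N-L$. As $N-L\ge0$, this is equivalent to $M-K\le N-L$. ∎

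**Proof of Corollaries 1 and 2.** Corollary 2 is eq.(16) with its case of equality, which $B_0$ attains. For Corollary 1, let $M\le K$. Then $\mathcal R(B_0)=\mathcal R(X)$ has dimension $M$. By eq.(17), $\operatorname{rank}B=M$ if and only if $W\mathcal N(U)\subset\mathcal R(B_0)$. Replacing $W$ by $W(I-UU^\dagger)$ leaves $B$ unchanged and turns this condition into $\mathcal R(W)\subset\mathcal R(B_0)$. ∎

## 5 Conclusion

We have reproved the existence condition and the general form of the relative K-L operator in the full finite-dimensional setting of [1]. The main step consists of one SVD, applied to the sum of an operator and its best approximation, and one change of signs. Apart from elementary linear algebra, the proof needs only the continuity of $J$ and the existence of a nearest point in a nonempty closed set.

## References

[1] Y. Yamashita and H. Ogawa, "Relative Karhunen-Loève operator," *Proc. 12th IAPR International Conference on Pattern Recognition*, 1994.

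[2] Y. Yamashita and H. Ogawa, "Relative Karhunen-Loève transform," *IEEE Trans. Signal Processing*, vol. 44, pp. 371-378, 1996.

[3] E. Schmidt, "Zur Theorie der linearen und nichtlinearen Integralgleichungen. I," *Math. Ann.*, vol. 63, pp. 433-476, 1907.

[4] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank," *Psychometrika*, vol. 1, pp. 211-218, 1936.

[5] Y. Hua and W. Q. Liu, "Generalized Karhunen-Loève transform," *IEEE Signal Processing Letters*, vol. 5, pp. 141-142, 1998.

[6] S. Friedland and A. Torokhti, "Generalized rank-constrained matrix approximations," *SIAM J. Matrix Anal. Appl.*, vol. 29, pp. 656-659, 2007.

[7] G. Carere and H. C. Lie, "Generalised rank-constrained approximations of Hilbert-Schmidt operators on separable Hilbert spaces and applications," arXiv:2408.05104, 2024.

[8] T. Rudkiewicz and M. Verbockhaven, "On reduced rank regression," arXiv:2610.26051, 2026.

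[9] G. W. Stewart, "On the early history of the singular value decomposition," *SIAM Review*, vol. 35, pp. 551-566, 1993.

[10] D. Drusvyatskiy, H.-L. Lee and R. R. Thomas, "Counting real critical points of the distance to orthogonally invariant matrix sets," arXiv:1502.02074, 2015.

[11] G. Strang, *Linear Algebra and Learning from Data*, Wellesley-Cambridge Press, 2019, Section I.9.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[13] R. Bhatia, "Pinching, trimming, truncating, and averaging of matrices," *Amer. Math. Monthly*, vol. 107, pp. 602-608, 2000.

[14] V. Noferini and F. Poloni, "Matrix nearness problems revisited," arXiv:2610.40313, 2026.
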